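# Min-max (regret) min cut over ellipsoids and other sets of nonnegative scenarios

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the min-max and min-max regret versions of min cut in undirected graphs whose edge weights are nonnegative and depend on an unbounded number of parameters. Suppose that the graph has $n$ vertices and $m$ edges, and that the scenarios form an ellipsoid contained in the nonnegative orthant. We show that only $O(m^2n^8\log m)$ cuts are minimum, with positive value, in some scenario, whatever the dimension of the ellipsoid. Both versions can then be solved exactly in polynomial time, although they are strongly *NP*-hard for min $s$-$t$ cut. For nonnegative affine images of $\ell_p$ balls, with $p$ a fixed rational in $[1,\infty)$, min-max regret min cut remains polynomial up to an arbitrarily small additive error. For $p=\infty$ it is strongly *NP*-hard, even if each parameter affects at most two edges. Finally, we prove a dichotomy for classes of scenario sets closed under nonnegative linear maps. If their total sensitivity is bounded, the number of possibly optimal cuts is polynomial. Otherwise, all cuts of a complete graph can be possibly optimal.

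**Keywords:** min-max, min-max regret, complexity, min cut, ellipsoidal uncertainty, parametric optimization.

## 1 Introduction

When the coefficients of an objective function are uncertain, their plausible values are described by a set $S$ of *scenarios*. The min-max version of a problem asks for a solution whose largest value over $S$ is as small as possible. The min-max regret version does the same for the gap between this value and the optimum of the scenario [17]. Most complexity results concern finite lists of scenarios or products of intervals. A third standard model, the *ellipsoidal scenario case* [5], arises from confidence regions. It lets all coefficients vary and allows arbitrary correlations between them.

For min cut, Armon and Zwick [4] solved the min-max version in polynomial time when the number of scenarios is constant. Aissi, Bazgan and Vanderpooten [1] did so for the min-max regret version, both for a constant number of scenarios and for intervals. Both versions are strongly *NP*-hard when the number of scenarios is unbounded [1, 4]. Related work bounds the number of cuts that are minimum in some scenario. This number is $m^{O(d)}$ when the weights are affine functions of $d$ parameters [2], and $O(n^{k+1})$ for nonnegative combinations of $k$ scenarios [15]. Neither bound is useful when the dimension is unbounded.

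Min-max regret over ellipsoids was studied by Chassein and Goerigk [7]. For shortest path with an axis-parallel ellipsoid of nonnegative weights, they showed that the problem is *NP*-hard, and that so is computing the maximum regret of a given path. To our knowledge, min cut has not been considered in this setting. The best guarantee we know of is the general 2-approximation obtained by optimizing at the center [9].

We ask here whether min cut remains tractable under correlated uncertainty of unbounded dimension, and which quantity then plays the role of the number of scenarios. The method of [1] readily gives a short list of candidate solutions for an ellipsoid. The difficulty is to evaluate them, since a maximum regret is now the maximum of a convex function over a ball of high dimension. We overcome it by showing that an ellipsoid of nonnegative scenarios has only polynomially many possibly optimal cuts. This gives an exact polynomial-time algorithm.

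The bound extends, with an exponent depending on $p$, to nonnegative images of $\ell_p$ balls for $1<p<\infty$. In contrast, the result of [1] for intervals fails, unless *P* = *NP*, as soon as one parameter may affect two edges. For general scenario sets, the relevant quantity is the *total sensitivity* of Langberg and Schulman [18]. It is at most $k$ for $k$ scenarios and at most 2 for a nonnegative ellipsoid. We prove that a class of scenario sets closed under nonnegative linear maps has polynomially many possibly optimal cuts if and only if its total sensitivity is bounded.

Section 2 gives definitions and basic tools. We then treat ellipsoids (Section 3), other norms (Section 4) and general scenario sets (Section 5). Section 6 summarizes the results and lists open questions.

## 2 Preliminaries

Let $G=(V,E)$ be a connected undirected graph with $n$ vertices and $m\ge 2$ edges, possibly parallel. A *cut* is the set of edges between a non-empty proper subset of $V$ and its complement. For $w\in\mathbb R_+^E$ and $F\subseteq E$, we write $w(F)=\sum_{e\in F}w_e$, and $\lambda(w)$ is the minimum value of a cut. Inequalities between vectors are componentwise.

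A *scenario set* is a non-empty compact set $S\subseteq\mathbb R_+^E$. For a cut $C$, let

$$val_{max}(C)=\max_{w\in S}w(C),\qquad R_{max}(C)=\max_{w\in S}\{w(C)-\lambda(w)\}.$$

Both are maxima of convex functions, so they do not change when $S$ is replaced by its convex hull. We study the following problems.

MIN-MAX CUT (respectively, MIN-MAX REGRET MIN CUT)
**Input:** A connected undirected graph $G$ and a rational description of a scenario set $S\subseteq\mathbb R_+^E$.
**Output:** A cut minimizing $val_{max}$ (respectively, $R_{max}$).

Edges of weight zero in all scenarios can be deleted. If this disconnects $G$, some cut has value zero in every scenario. That cut is optimal for both problems, and $R_{max}=val_{max}$. We therefore assume that no such edge exists. In particular, a convex scenario set contains a positive vector.

For $\alpha\ge1$, a cut $C$ is *$\alpha$-approximate for $w$* if $\lambda(w)>0$ and $w(C)\le\alpha\lambda(w)$. Let $\mathcal C_\alpha(S)$ be the set of cuts that are $\alpha$-approximate for at least one $w\in S$. The cuts of $\mathcal C_1(S)$ are called *possibly optimal*.

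**Theorem 1 ([14, 16, 19])** *A nonnegative weight vector has at most $n^{\lceil2\alpha\rceil}$ $\alpha$-approximate cuts. For fixed $\alpha$, it has $O(n^{\lfloor2\alpha\rfloor})$ of them, and for rational weights they can be listed in deterministic polynomial time.*

Part (b) of the next lemma adapts the enumeration argument of [1, 4].

**Lemma 1** *Let $S$ be a convex scenario set.*

*(a) If a list $\mathcal L$ of cuts contains $\mathcal C_1(S)$, then every cut $C$ satisfies*

$$R_{max}(C)=\max_{D\in\mathcal L}\ \max_{w\in S}\{w(C)-w(D)\}.\tag{1}$$

*(b) If $\bar w\in S$ and $w\le\kappa\bar w$ for all $w\in S$, then all optimal cuts of both versions are $(\kappa+1)$-approximate for $\bar w$.*

**Proof:** (a) Every $w\in S$ is a limit of positive scenarios. Some cut is minimum for infinitely many terms of this sequence. It belongs to $\mathcal C_1(S)$ and, by continuity, is minimum for $w$.

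(b) The vector $\bar w$ is positive. A minimum cut $D$ for $\bar w$ satisfies $R_{max}(D)\le val_{max}(D)\le\kappa\lambda(\bar w)$. Every cut $C$ satisfies $val_{max}(C)\ge R_{max}(C)\ge\bar w(C)-\lambda(\bar w)$. Comparing an optimal cut with $D$ gives the claim. $\square$

If $S$ is symmetric about a point $c$, then $2c-w\ge0$ for every $w\in S$, an observation also used in [6]. Part (b) then applies with $\bar w=c$ and $\kappa=2$.

## 3 Ellipsoidal scenario case

In this section,

$$S=\{c+A\xi:\ \xi\in\mathbb R^d,\ \|\xi\|_2\le1\},$$

where $d$ is arbitrary. Let $a_e$ be the row of $A$ for edge $e$. The inclusion $S\subseteq\mathbb R_+^E$ means that $\|a_e\|_2\le c_e$ for all $e$, and our convention gives $c_e>0$. The input consists of the rational vector $c$ and the rational matrix $\Sigma=AA^T$. For every $y\in\mathbb R^E$,

$$\max_{w\in S}\ y\cdot w=y\cdot c+\sqrt{y^T\Sigma y}.\tag{2}$$

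We deal briefly with min $s$-$t$ cut (Section 3.1) before turning to min cut (Section 3.2).

### 3.1 Min $s$-$t$ cut

Here only cuts separating two given vertices $s$ and $t$ are allowed, both as solutions and in the definition of the regret.

**Theorem 2** *The min-max and min-max regret versions of min $s$-$t$ cut are strongly NP-hard for ellipsoids contained in $\mathbb R_+^E$.*

**Proof:** As observed in [7], the convex hull of two scenarios is an ellipsoid with $d=1$. Both versions are strongly *NP*-hard for two scenarios [1, Th. 1 and 2]. $\square$

### 3.2 Min cut

On $\mathbb R\times\mathbb R^d$, consider the bilinear form $\langle x,y\rangle=x_0y_0-\bar x\cdot\bar y$ and the cone $L=\{(x_0,\bar x):x_0\ge\|\bar x\|_2\}$. The form is nonnegative on $L\times L$. We need a standard inequality for such forms.

**Lemma 2** *For all $x,y,z\in L$, we have $\langle x,x\rangle\langle y,z\rangle\le2\langle x,y\rangle\langle x,z\rangle$.*

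**Proof:** This is clear if $\langle x,x\rangle=0$, so assume $\langle x,x\rangle=1$. The form is negative definite on the orthogonal complement of $x$. Write $y=\langle x,y\rangle x+y'$ and $z=\langle x,z\rangle x+z'$, with $y'$ and $z'$ in this complement. From $\langle y,y\rangle\ge0$ we get $-\langle y',y'\rangle\le\langle x,y\rangle^2$, and similarly for $z$. By the Cauchy–Schwarz inequality, $|\langle y',z'\rangle|\le\langle x,y\rangle\langle x,z\rangle$. Since $\langle y,z\rangle=\langle x,y\rangle\langle x,z\rangle+\langle y',z'\rangle$, the result follows. $\square$

Associate with each edge $e$ the vector $x_e=(c_e,a_e)\in L$. A scenario $w=c+A\xi$ satisfies $w_e=\langle x_e,z\rangle$, where $z=(1,-\xi)\in L$. Define

$$g_{ef}=\langle x_e,x_f\rangle=c_ec_f-\Sigma_{ef}\ge0,$$

and regard each row $g^e=(g_{ef})_{f\in E}$ as a weight vector. The main step is that two rows can stand in for a scenario.

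**Lemma 3** *Let $w\in S$ and $C\subseteq E$, and let $u_e$, $e\in C$, be positive numbers with $u_e\ge w_e$. Choose $e,f\in C$, possibly equal, maximizing $\Delta=g_{ef}/(u_eu_f)$. If $\Delta>0$, the vector*

$$w'=\frac2\Delta\left(\frac{g^e}{u_e}+\frac{g^f}{u_f}\right)$$

*satisfies $w'_j\ge w_j$ for all $j\in E$, and $w'_j\le4u_j$ for all $j\in C$.*

**Proof:** Let $z\in L$ correspond to $w$, and let $x=x_e/u_e+x_f/u_f$. Then $w'_j=2\langle x,x_j\rangle/\Delta$. Moreover, $\langle x,x\rangle\ge2\Delta$ and $\langle x,z\rangle=w_e/u_e+w_f/u_f\le2$. By Lemma 2, for every $j\in E$,

$$2\Delta w_j\le\langle x,x\rangle\langle x_j,z\rangle\le4\langle x,x_j\rangle=2\Delta w'_j.$$

For $j\in C$, the maximality of $\Delta$ gives $g_{ej}/u_e\le\Delta u_j$ and $g_{fj}/u_f\le\Delta u_j$. Hence $w'_j\le4u_j$. $\square$

To obtain a finite family of vectors, we round the weights geometrically, as is done in [2]. Let $\theta=21/20$ and $I=\lceil\log_\theta(20m)\rceil$. The family $\mathcal W$ consists of:

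- the vectors $g^e+\theta^ig^f$, for $e,f\in E$ and $i=0,\ldots,I$;
- the vectors $h^e$, for $e\in E$, where $h^e_f=c_f$ if $g_{ef}=0$ and $h^e_f=c(E)$ otherwise.

It has $O(m^2\log m)$ members.

**Lemma 4** *Every cut of $\mathcal C_\alpha(S)$ is $4.4\alpha$-approximate for some vector of $\mathcal W$.*

**Proof:** Let $C$ be $\alpha$-approximate for $w\in S$, so that $w(C)>0$. There are two cases.

1. Suppose that $g_{ef}>0$ for some $e,f\in C$. For $j\in C$, let $u_j$ be the smallest number of the form $\theta^iw(C)/(20m)$, with $i\ge0$ an integer, that is at least $w_j$. Then $i\le I$ and $u_j\le\theta w_j+w(C)/(20m)$, so $u(C)\le1.1\,w(C)$. The vector $w'$ of Lemma 3 satisfies $\lambda(w')\ge\lambda(w)>0$ and
$$w'(C)\le4.4\,w(C)\le4.4\,\alpha\lambda(w').$$
Naming the two edges of that lemma so that $u_e\ge u_f$, we see that $w'$ is a positive multiple of $g^e+(u_e/u_f)g^f\in\mathcal W$.

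2. Otherwise, fix $e\in C$ and let $F=\{f:g_{ef}=0\}$, which contains $C$. For $f\in F$ we have $c_ec_f=a_e\cdot a_f\le\|a_e\|_2\|a_f\|_2\le c_ec_f$, and hence $a_f/c_f=a_e/c_e$. Thus $w$ is proportional to $c$ on $F$, with a positive factor since $w(C)>0$. A cut $D\subseteq F$ therefore satisfies $h^e(C)\le\alpha h^e(D)$. Any other cut satisfies $h^e(D)\ge c(E)\ge h^e(C)$. So $C$ is $\alpha$-approximate for the positive vector $h^e$. $\square$

Applying Theorem 1 to each member of $\mathcal W$ gives our first main result.

**Theorem 3** *For fixed $\alpha\ge1$ and every ellipsoid $S\subseteq\mathbb R_+^E$, of any dimension,*

$$|\mathcal C_\alpha(S)|=O(m^2n^{\lfloor8.8\alpha\rfloor}\log m).$$

*In particular, there are $O(m^2n^8\log m)$ possibly optimal cuts. For rational $c$ and $\Sigma$, a list of the stated size containing $\mathcal C_\alpha(S)$ can be computed in polynomial time.*

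The number of possibly optimal cuts can be $\Omega(n^3)$. Join two vertices by three internally disjoint paths of equal length, and let $S$ be the unit ball centered at the all-ones vector. Choose one edge on each path and lower its weight to $1-1/\sqrt3$. The chosen edges form a cut of value $3-\sqrt3$. It is minimum, because a cut with two edges on the same path has value at least $2-1/\sqrt3$.

We state the algorithmic consequence in a form that also covers a constant number of scenarios, intervals, and ellipsoids perturbed by independent interval errors.

**Theorem 4** MIN-MAX CUT *and* MIN-MAX REGRET MIN CUT *are solvable exactly in deterministic polynomial time for ellipsoids contained in $\mathbb R_+^E$. More generally, this holds, for fixed $k$, when*

$$S=\bigcup_{i=1}^k\Big(S_i+\prod_{e\in E}[0,b^i_e]\Big),$$

*where each $S_i\subseteq\mathbb R_+^E$ is an ellipsoid. The maximum regret of any given cut can also be computed in polynomial time.*

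**Proof:** Each of the $k$ sets in the union has a center of symmetry. Let $\bar w$ be the average of these centers. The algorithm lists the $(2k+1)$-approximate cuts for $\bar w$, evaluates them, and returns a best one.

We first show that a cut $C$ can be evaluated in polynomial time. Let $b^{i,C}$ be equal to $b^i$ on $C$ and to zero elsewhere. This point of the $i$-th box maximizes $b(C)$, and it maximizes $b(C)-b(D)$ for all cuts $D$ simultaneously. It is therefore enough to evaluate $C$ over each of the $k$ ellipsoids $S_i+b^{i,C}$ and take the maximum.

For $val_{max}$, we use (2). For $R_{max}$, we compute the list of Theorem 3 and use (1) and (2). In both cases we obtain polynomially many numbers $\rho+\sqrt\sigma$, where $\rho$ and $\sigma$ are rationals of polynomial size. Two such numbers can be compared exactly by checking signs and squaring at most twice.

For correctness, observe that $\bar w$ lies in the convex hull of $S$ and that $w\le2k\bar w$ on this hull. By Lemma 1(b), all optimal cuts have been listed. $\square$

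Containment in the orthant cannot be replaced by intersection with the orthant. Given integer scenarios $w^1,\ldots,w^k$, add $k$ edges parallel to an existing one. Consider the image of $\{\xi:\|\xi\|_2\le1,\ \sum_i\xi_i=1\}$ under $\xi\mapsto(\sum_i\xi_iw^i,\ \xi/2)$. This is an ellipsoid, and its nonnegative part is the image of the unit simplex. The new edges change each maximum value by at most $1/2$. Hence MIN-MAX CUT is strongly *NP*-hard for truncated ellipsoids, by [1, Th. 5].

## 4 Other norms

We now consider

$$S=\{c+A\xi:\|\xi\|_p\le1\}\subseteq\mathbb R_+^E,\tag{3}$$

given by $c$ and $A$. With $1/p+1/q=1$, nonnegativity means $\|a_e\|_q\le c_e$, and

$$\max_{w\in S}\ y\cdot w=y\cdot c+\|A^Ty\|_q.\tag{4}$$

For every $p$, the optimal cuts of both versions are 3-approximate for $c$, by Lemma 1(b). The min-max version thus reduces to polynomially many evaluations of (4). For $p=1$ the regret version is also polynomial, since $S$ is then the convex hull of $2d$ explicit scenarios. The remaining cases are $1<p<\infty$ (Section 4.1) and $p=\infty$ (Section 4.2).

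### 4.1 The case $1<p<\infty$

We compare $S$ with an ellipsoid through the Mazur map. The comparison is a form of the stability of Hölder's inequality (see [3]). Write $x^{[\gamma]}=\operatorname{sgn}(x)|x|^\gamma$, applied componentwise to vectors, and put

$$v_e=-a_e/c_e,\qquad v'_e=v_e^{[q/2]},\qquad\xi'=\xi^{[p/2]}.$$

Then $\|v'_e\|_2^2=\|v_e\|_q^q\le1$ and $\|\xi'\|_2^2=\|\xi\|_p^p$. The scenario $w_e=c_e(1-v_e\cdot\xi)$ thus corresponds to the point $w'_e=c_e(1-v'_e\cdot\xi')$ of an ellipsoid $S'\subseteq\mathbb R_+^E$.

**Lemma 5** *For $1<p<\infty$, there is an integer $\kappa_p$, depending only on $p$, such that $w'/\kappa_p\le w\le\kappa_pw'$ for every $w\in S$.*

**Proof:** Let $\varphi(x,y)=x^2/p+y^2/q-x^{[2/p]}y^{[2/q]}$. This function is continuous, even and homogeneous of degree 2. By Young's inequality it is positive when $x\ne y$. Moreover, $\varphi(1+\eta,1)=2\eta^2/(pq)+O(|\eta|^3)$. Hence $\varphi(x,y)/(x-y)^2$ extends to a positive continuous function on the unit circle, and it lies between two positive constants. Now compare, term by term, the identities

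$$1-v_e\cdot\xi=\frac{1-\|\xi'\|_2^2}{p}+\frac{1-\|v'_e\|_2^2}{q}+\sum_j\varphi(\xi'_j,v'_{ej}),$$

$$1-v'_e\cdot\xi'=\frac{1-\|\xi'\|_2^2}{2}+\frac{1-\|v'_e\|_2^2}{2}+\sum_j\frac{(\xi'_j-v'_{ej})^2}{2}.$$

All terms on the right are nonnegative, so the result follows. $\square$

**Theorem 5** *For fixed $p\in(1,\infty)$, a scenario set of the form (3) has polynomially many possibly optimal cuts. If $p$ is rational, a cut whose maximum regret exceeds the optimum by at most $\varepsilon$ can be found in time polynomial in the input size and $\log(1/\varepsilon)$.*

**Proof:** Lemma 5 gives $\mathcal C_1(S)\subseteq\mathcal C_{\kappa_p^2}(S')$, so the first statement follows from Theorem 3.

For the second, replace $A$ by $(1-\eta)A$, where $\eta=\min\{1/2,\ \varepsilon/(4c(E))\}$. We have $\|A^Ty\|_q\le c(E)$ for all $y\in\{-1,0,1\}^E$, so each maximum regret changes by at most $\varepsilon/4$. For the new set, $\|v'_e\|_2^2\le1-\eta$, and the numbers $g_{ef}$ of $S'$ are at least $\eta c_ec_f$.

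For each $w'$ in the family $\mathcal W$ of $S'$, we can therefore compute, within the stated time, a rational vector $\tilde w$ with $\tilde w\le w'\le2\tilde w$. By Lemma 4, the $8.8\kappa_p^2$-approximate cuts for these vectors include all possibly optimal cuts of the new set. Using (1) and (4), we evaluate the new maximum regret of every 3-approximate cut for $c$ within $\varepsilon/4$, and return a best one. Each of the two errors is incurred at most twice, so the total loss is at most $\varepsilon$. $\square$

### 4.2 The case $p=\infty$

The parameters now range over independent intervals. If each of them affects one edge, we have the interval scenario case, which is polynomial [1]. Two edges per parameter make the problem hard.

**Theorem 6** MIN-MAX REGRET MIN CUT *is strongly NP-hard for scenario sets of the form (3) with $p=\infty$, even if $G$ is planar and each column of $A$ has at most two nonzero entries.*

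**Proof:** Let $H=(U,F)$ be a simple graph and let $b$ be an integer with $0\le b<|F|$. Let $\beta$ be the minimum, over all bipartitions of $U$, of the number of edges with both endpoints on the same side. Deciding whether $\beta\le b$ is the unweighted max cut problem, which is *NP*-complete [10].

Let $G_0$ be the complete bipartite graph between $\{s,t\}$ and $U$. We obtain the planar graph $G$ by attaching two pendant edges $e_1$ and $e_2$ to $s$. All parameters range over $[0,1]$, which is (3) after an affine change of variables. A parameter $x$ *shares* an amount $M$ between two edges if it adds $Mx$ to the weight of the first and $M(1-x)$ to the weight of the second. Each weight is the sum of the following contributions:

- for each $i\in U$, a parameter shares $4b+5$ between $(s,i)$ and $(t,i)$;
- for each $(i,j)\in F$, one parameter shares 2 between $(s,i)$ and $(s,j)$, and another shares 2 between $(t,i)$ and $(t,j)$;
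- $e_1$ has constant weight $2b+2$;
- $e_2$ has weight $2b+3x$, where $x$ is a parameter of its own.

Let $\nu$ be the smallest value of a cut of $G_0$ over all scenarios. The smallest value of a given cut is the sum of the amounts shared between two of its edges. A cut that does not separate $s$ from $t$ contains both edges at some $i\in U$, so its value is always at least $4b+5$. The $s$-$t$ cuts correspond to the bipartitions of $U$, and the smallest value of such a cut is twice the number of edges of $H$ with both endpoints on the same side. Hence $\nu\le2b$ if $\beta\le b$, and $\nu\ge2b+2$ otherwise.

The weight of $e_2$ is independent of the weights in $G_0$, so

$$R_{max}(\{e_1\})=2b+2-\min\{2b,\nu\},\qquad R_{max}(\{e_2\})=2b+3-\min\{2b+2,\nu\}.$$

Every other cut either equals $\{e_1,e_2\}$ or contains an edge of $G_0$. It has value at least $4b+5$ in some scenario, whereas the minimum cut never exceeds $2b+2$. Its maximum regret is thus at least $2b+3>R_{max}(\{e_1\})$.

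If $\beta\le b$, the two displayed regrets are $2b+2-\nu$ and $2b+3-\nu$, so $\{e_1\}$ is the unique optimum. Otherwise they are 2 and 1, so $\{e_2\}$ is the unique optimum. All numbers are polynomially bounded. $\square$

## 5 General scenario case

Following Langberg and Schulman [18], who introduced the notion for importance sampling, define the *total sensitivity* of $S$ by

$$\tau(S)=\sup_{\mu\in\mathbb R_+^E}\ \sum_{e\in E}\ \sup_{w\in S}\frac{\mu_ew_e}{\mu\cdot w},\tag{5}$$

where $0/0=0$. It does not depend on the graph and is monotone under inclusion. A ratio of sums is at most the largest of the ratios, so $\tau(S)$ does not change if $S$ is replaced by the convex cone $K$ that it generates.

**Lemma 6** *The total sensitivity $\tau(S)$ is at most the dimension of the linear span of $S$. It is at most 2 if $S$ lies in an ellipsoid contained in $\mathbb R_+^E$, and at most $2\kappa_p^2$ if $S$ has the form (3) with $1<p<\infty$.*

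**Proof:** Fix $\mu$. For each $e$, take any $w^e\in K$ with $\mu\cdot w^e\le1$. The matrix $(\mu_fw^e_f)_{e,f}$ is nonnegative with row sums at most 1, so its eigenvalues have modulus at most 1. Its trace is therefore at most its rank, which proves the first bound.

For an ellipsoid, let $x=\sum_e\mu_ex_e$. If $\langle x,x\rangle>0$, Lemma 2 bounds the term of $e$ in (5) by $2\langle x,\mu_ex_e\rangle/\langle x,x\rangle$, and these bounds sum to 2. If $\langle x,x\rangle=0$, then $g_{ef}=0$ on the support of $\mu$. As in Lemma 4, all scenarios are proportional to $c$ on this support, and the sum is at most 1. The last bound follows from Lemma 5. $\square$

We treat bounded total sensitivity in Section 5.1 and unbounded total sensitivity in Section 5.2.

### 5.1 Bounded total sensitivity

Let $\tau\ge\tau(S)$ be a positive integer, and put $r=2\tau+1$ and $N=4\tau$. The next lemma replaces Lemma 3. Its second step uses the symmetry argument behind Clarkson's sampling lemma [8, 11].

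**Lemma 7** *Let $C\subseteq E$, and let $u_e>0$ for $e\in C$. For $B\subseteq C$, define*

$$P(B)=\{w\in K:\ w_e\le u_e\text{ for all }e\in B\}.$$

*There is a set $B\subseteq C$ with $|B|\le rN$ such that $w(C)\le(N+1)u(C)$ for all $w\in P(B)$.*

**Proof:** Say that $B$ *$\gamma$-controls* an edge $e\in C$ if $w_e\le\gamma u_e$ for all $w\in P(B)$. This property is preserved when $B$ grows.

*Step 1: some set of fewer than $r$ edges $2^r$-controls every edge of $C$.*

We build it greedily. Suppose that $\{e_1,\ldots,e_{i-1}\}$ does not suffice. Choose $w^i\in P(\{e_1,\ldots,e_{i-1}\})$ with $M_i=\max_{e\in C}w^i_e/u_e>2^r$, and let $e_i$ attain this maximum. The edge $e_i$ is new.

Assume that $r$ edges are chosen in this way. Set $\mu_{e_j}=2^{-j}/u_{e_j}$, and $\mu=0$ elsewhere. Separating the indices $j<i$ from the indices $j\ge i$ gives

$$\mu\cdot w^i\le1+M_i(2^{1-i}-2^{-r})\le2^{1-i}M_i=2\mu_{e_i}w^i_{e_i}.$$

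Each $e_i$ then contributes at least $1/2$ to (5). This contradicts $r/2>\tau$.

*Step 2: for every non-empty $F\subseteq C$, some set of fewer than $N$ edges $N$-controls a part of $F$ of $u$-weight at least $u(F)/2$.*

Draw $e_1,\ldots,e_N$ independently from $F$, with probabilities proportional to $u$. Call the index $i$ *exposed* if $\{e_j:j\ne i\}$ does not $N$-control $e_i$. In that case $e_i$ occurs only once in the sample.

Set $\mu_e=1/u_e$ on the sampled edges, and $\mu=0$ elsewhere. If $i$ is exposed, some $w\in K$ has $\mu_{e_i}w_{e_i}>N$, while the other terms of $\mu\cdot w$ sum to at most $N-1$. So $e_i$ contributes more than $1/2$ to (5), and at most $2\tau=N/2$ indices are exposed.

By symmetry, the index $N$ is exposed with probability at most $1/2$. This remains true conditionally on some choice of $e_1,\ldots,e_{N-1}$, and these edges form the required set.

*Step 3.* Starting with $F=C$, apply Step 2 up to $r$ times, each time to the edges that are not yet $N$-controlled. Let $B$ be the union of the resulting sets and the set of Step 1. Then $|B|\le rN$, and the edges that $B$ does not $N$-control have $u$-weight at most $2^{-r}u(C)$. Every $w\in P(B)$ thus satisfies

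$$w(C)\le Nu(C)+2^r\,2^{-r}u(C).\qquad\square$$

**Theorem 7** *Let $\tau$ be a positive integer and $\alpha\ge1$. Every scenario set with $\tau(S)\le\tau$ satisfies $|\mathcal C_\alpha(S)|\le m^{O(\tau^2)}n^{O(\alpha\tau)}$, with absolute constants.*

**Proof:** A *signature* is a set $B$ of at most $rN$ edges, together with integers $u_e\in\{1,\ldots,m+1\}$ for $e\in B$. There are at most $(m^2+m+1)^{rN}$ signatures. Each one determines the set $P(B)$ and the number $\Lambda=\sup\{\lambda(w):w\in P(B)\}$. Whenever $0<\Lambda<\infty$, fix a *representative* $w'\in P(B)$ with $\lambda(w')\ge\Lambda/2$.

Let $C\in\mathcal C_\alpha(S)$. After scaling, there is $w\in K$ with $w(C)=m$ and $\lambda(w)\ge m/\alpha$. Put $u_e=\lfloor w_e\rfloor+1$ for $e\in C$, so that $u(C)\le2m$. Lemma 7 gives a signature such that $C$ has value at most $2(N+1)m$ throughout $P(B)$. Since $w\in P(B)$, we have $m/\alpha\le\Lambda<\infty$. The representative of this signature satisfies

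$$w'(C)\le2(N+1)m\le4(N+1)\alpha\,\lambda(w').$$

So $C$ is $4(N+1)\alpha$-approximate for a representative, and Theorem 1 gives the bound. $\square$

**Theorem 8** *For fixed $\tau$,* MIN-MAX CUT *and* MIN-MAX REGRET MIN CUT *are solvable in polynomial time for rational polytopes $S\subseteq\mathbb R_+^E$ that satisfy $\tau(S)\le\tau$. The polytope may be given by linear inequalities or as the convex hull of a list of scenarios.*

**Proof:** The algorithm computes a representative for every signature that has one. From these it obtains a list $\mathcal L\supseteq\mathcal C_{\tau+1}(S)$, as in Theorem 7. It evaluates all cuts of $\mathcal L$ and returns a best one.

A representative is given by the linear program

$$\max\{y:\ w\in P(B),\ y\le w(D)\text{ for all cuts }D\}.$$

The cone $K$ is described by homogenizing the description of $S$. The cut constraints are separated by a minimum cut computation, so the program is solvable in polynomial time [13]. By (1), each evaluation requires polynomially many linear programs over $S$.

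For correctness, we exhibit a dominating scenario in the spirit of [12]. Let $M_e=\max_{w\in S}w_e>0$. For a probability vector $\pi$ on $E$, put $\mu_e=\pi_e/M_e$. The term of $e$ in (5) is at least $\pi_e/\max_{w\in S}\mu\cdot w$, so

$$\max_{w\in S}\ \sum_e\pi_e\frac{w_e}{M_e}\ge\frac1\tau.$$

By the minimax theorem, some $\bar w\in S$ satisfies $\bar w_e\ge M_e/\tau$ for all $e$. By Lemma 1(b), all optimal cuts belong to $\mathcal C_{\tau+1}(S)$. $\square$

For example, both versions are polynomial for any number of explicit scenarios that lie in a common ellipsoid contained in $\mathbb R_+^E$. The ellipsoid need not be known.

### 5.2 Unbounded total sensitivity

A *model* is a class of non-empty compact subsets of nonnegative orthants that is closed under taking images by nonnegative matrices of any size. In other words, nonnegative combinations of admissible uncertain weights are again admissible. Convex hulls of $k$ scenarios form a model, and so do the sets (3) for each $p$.

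**Theorem 9** *Every model $\mathcal M$ satisfies exactly one of the following statements.*

1. *The total sensitivity is bounded on $\mathcal M$, and the number of possibly optimal cuts is bounded by a polynomial in $m$, for all graphs and all scenario sets in $\mathcal M$.*
2. *The total sensitivity is unbounded on $\mathcal M$, and for each $n\ge3$ some scenario set in $\mathcal M$ makes all $2^{n-1}-1$ cuts of the complete graph on $n$ vertices possibly optimal.*

**Proof:** The bounded case follows from Theorem 7, since $n\le m+1$.

In the unbounded case, let $C_1,\ldots,C_Q$ be the cuts of the complete graph, and let $\delta=1/n^2$. Choose $S\in\mathcal M$ with $\tau(S)>Q^2/\delta$. By (5), there are a vector $\mu$, a set $J$ of coordinates, and positive multiples $w^j$, $j\in J$, of points of $S$ such that

$$\mu\cdot w^j=1,\qquad\sigma_j=\mu_jw^j_j>0,\qquad T=\sum_{j\in J}\sigma_j>Q^2/\delta.$$

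Define $\psi_j(w)=\mu_jw_j/\sigma_j$, so that $\psi_j(w^j)=1$. Draw $j_1,\ldots,j_Q$ independently from $J$, with probabilities $\sigma_j/T$. For $a\ne b$, the expectation of $\psi_{j_b}(w^{j_a})$ given $j_a$ is at most $\mu\cdot w^{j_a}/T=1/T$. Some outcome therefore satisfies

$$\sum_{a\ne b}\psi_{j_b}(w^{j_a})\le\delta.$$

For $w\in S$, give each edge $e$ of the complete graph the weight

$$\delta\sum_{b=1}^Q\psi_{j_b}(w)+\sum_{b:\ e\notin C_b}\psi_{j_b}(w).$$

This is a nonnegative linear map, so the resulting scenario set belongs to $\mathcal M$.

In the image of $w^{j_a}$, all weights are positive. The edges of $C_a$ have weight at most $3\delta$, and all other edges have weight at least 1. Since $|C_a|\le n^2/4$, the value of $C_a$ is less than 1. In a complete graph no cut is contained in another, so every other cut has value at least 1. Thus $C_a$ is the unique minimum cut for a multiple of a scenario, and hence for that scenario. $\square$

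For the sets (3), the first alternative holds exactly when $1<p<\infty$. Lemma 6 covers this range. For $p=\infty$, the cube $[0,1]^E$ has total sensitivity $m$. For $p=1$, take $c=\mathbf 1$ and let the columns of $A$ be $2\chi_e-\mathbf 1$, where $\chi_e$ is the unit vector of $e$. This set is nonnegative and contains every $2\chi_e$, so its total sensitivity is also $m$.

## 6 Conclusions

The contrast between min cut and min $s$-$t$ cut found in [1] persists for ellipsoids of nonnegative weights, whatever their dimension and orientation. Table 1 collects the results for min cut. Every row except the first includes segments, so in those rows both versions of min $s$-$t$ cut are strongly *NP*-hard.

| Scenario set in $\mathbb R_+^E$ | Possibly optimal cuts (worst case) | Min-max | Min-max regret |
|---|---|---|---|
| Intervals | exponential | polynomial [1] | polynomial [1] |
| Ellipsoid | $O(m^2n^8\log m)$ | polynomial | polynomial |
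| Image of an $\ell_p$ ball, fixed rational $p\in(1,\infty)$ | polynomial | polynomial† | polynomial† |
| Image of an $\ell_1$ ball | exponential | polynomial | polynomial |
| Image of an $\ell_\infty$ ball | exponential | polynomial | strongly *NP*-hard |
| Polytope with $\tau(S)\le\tau$, fixed $\tau\ge2$ | polynomial | polynomial | polynomial |

Table 1: Results for min cut († up to an additive error $\varepsilon$, in time polynomial in the input size and $\log(1/\varepsilon)$)

Theorem 9 classifies the number of possibly optimal cuts, not the complexity of the robust versions. Intervals and $\ell_1$ balls show that these versions can be polynomial for other reasons, and a full complexity classification remains open.

Our exponents are large. For ellipsoids, the largest number of possibly optimal cuts lies between $\Omega(n^3)$ and $O(m^2n^8\log m)$. For general sets, Theorem 7 is weaker than the bounds of [2, 15] when the total sensitivity is comparable to the dimension. We do not know whether its exponent $O(\tau^2)$ can be reduced to $O(\tau)$.
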